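\documentclass[11pt,a4paper,notitlepage]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\var}{\mathrm{Var}\,}
\newcommand{\cov}{\mathrm{Cov}\,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Volatility density estimation in discrete time:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
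Van Es, Spreij and Van Zanten gave a bias expansion and variance bounds
for a deconvolution estimator of the joint density of $p$ consecutive
log-volatilities. We give a short proof, based on a uniform bound for the
summands of the estimator. It treats their two model classes together,
needs less mixing, and improves the variance bound for predictable
volatility.

One of their assertions, the bias expansion for predictable volatility
and $p\geq2$, is false as stated. We give a counterexample and prove the
expansion under the missing hypothesis.
\end{abstract}

\section{Introduction}

Let $X_t$ be the log-return of an asset in period $t$, and suppose that
\begin{equation}\label{model}
X_t=\sigma_tZ_t,\qquad t\in\mathbb{Z},
\end{equation}
with independent standard normal variables $Z_t$ and a positive, strictly
stationary volatility process $\sigma$. From $X_1,\ldots,X_n$ one wants to
recover the density $f$ of $(\log\sigma_t^2,\ldots,\log\sigma_{t-p+1}^2)$,
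which is assumed to exist. Two classes of models are of interest. In the
\emph{predictable} class, which includes GARCH models, $\sigma_t$ is
$\FF_{t-1}$-measurable, where $\FF_t$ is generated by $Z_s$, $s\leq t$. In
the \emph{independent} class the processes $\sigma$ and $Z$ are independent.

Van Es, Spreij and Van Zanten (2005), henceforth ESZ, analysed a
deconvolution kernel estimator $f_{nh}$ with bandwidth $h$. (We quote
statements and their numbers from the arXiv versions of the papers cited.)
Their main result, Theorem~4.1, concerns the predictable class. It assumes
that $f$ is smooth and that the strong mixing coefficients of $X$ satisfy
$\sum_m\alpha_m^\beta<\infty$ for some $\beta\in(0,1)$. It asserts the usual
second order expansion of the bias, together with
\begin{equation}\label{old}
\var f_{nh}(\bx)=O\big(\tfrac1n(h^{2\alpha-\beta}e^{\pi/h})^p\big),
\end{equation}
where $\alpha$ is a parameter of the kernel. Their Theorem~4.2 treats the
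independent class by a separate argument, and has $h^{2\alpha}$ in place of
$h^{2\alpha-\beta}$.

The proof of (\ref{old}) in ESZ follows Masry (1991). Covariances are
reduced to moments by the inequality of Deo (1973). A bound on the density
of the observations reduces the moments to $L^q$-norms of the deconvolution
kernel, and interpolation reduces these to its $L^2$-norm. That norm is
estimated through Parseval's identity and the complex Stirling formula.
We will use none of these steps. The estimator is an average of bounded
random variables, and the square of the bound is already of the required
order. So the covariance inequality for bounded variables finishes the
proof. This gives the sharper factor $h^{2\alpha}$ in both classes at once,
and requires only $\sum_m\alpha_m<\infty$.

The ingredients are known. The order of the uniform bound appears in Van Es,
Spreij and Van Zanten (2003, Lemmas 5.3 and 5.4) and in Van Es and Spreij
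(2011), for continuous time models with volatility independent of the noise.
There it is derived from Stirling's formula and controls the discretization
error and the conditional variance given $\sigma$, while serial dependence is
still handled by moment inequalities. The covariance inequality is due to
Ibragimov (1962). Its $\beta$-mixing analogue was applied to univariate
deconvolution by Comte, Dedecker and Taupin (2008), for the integrated risk in
ARCH models, and by Butucea and Comte (2009), for linear functionals. These
authors first use the structure of the model to split off noise factors from
the covariances. The simplification here comes from applying the inequality
to the whole summand, so that the joint law of $\sigma$ and $Z$ plays no role.
For asymptotic normality, which we do not consider, see Zu (2015).

That joint law does matter for the bias, and here Theorem~4.1 of ESZ cannot
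be proved as it stands. For each $p\geq2$ the model $\sigma_t=|Z_{t-p+1}|$
meets all its hypotheses, yet the bias expansion fails at every point. We
know of no earlier record of this. We prove all other assertions of the two
theorems in full. We also prove the remaining one under a convolution
condition, which is necessary for the bias to vanish uniformly.

\section{Primer on deconvolution kernels}

We recall a standard computation, see Stefanski and Carroll (1990). Write
$\phi_g(\bs)=\int e^{i\bs\cdot\bx}g(\bx)\,d\bx$ for an integrable function
$g$, and $\phi_\bY(\bs)=\E e^{i\bs\cdot\bY}$ for a random vector $\bY$. Let
$k$ be a density on $\RR$ such that $\phi_k$ has no zeros. Let $w$ be a real
integrable function such that $\phi_w$ has compact support. By Fourier
inversion we may take $w$ bounded and continuous. On $\RR^p$ put
$\bk(\bx)=\prod_rk(x_r)$ and $\bw(\bx)=\prod_rw(x_r)$. The
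\emph{deconvolution kernel} with bandwidth $h>0$ is
\begin{equation}\label{kernel}
K_h(\bx)=\frac1{(2\pi)^p}\int_{\RR^p}
\frac{\phi_\bw(h\bs)}{\phi_\bk(\bs)}\,e^{-i\bs\cdot\bx}\,d\bs.
\end{equation}
It is real, since replacing $\bs$ by $-\bs$ conjugates the integrand. For any
random vector $\bY$, Fubini's theorem gives
\begin{equation}\label{mean}
\E K_h(\bx-\bY)=\frac1{(2\pi)^p}\int_{\RR^p}
\phi_\bw(h\bs)\,\frac{\phi_\bY(\bs)}{\phi_\bk(\bs)}\,e^{-i\bs\cdot\bx}\,d\bs.
\end{equation}
If $\phi_\bY/\phi_\bk$ is the characteristic function of a random vector
$\bxi$, then Fourier inversion turns this into
\begin{equation}\label{smooth}
\E K_h(\bx-\bY)=\frac1{h^p}\,\E\bw\Big(\frac{\bx-\bxi}h\Big).
\end{equation}

\section{Construction of the estimator}

In model (\ref{model}) put $Y_t=\log X_t^2$, $\tau_t=\log\sigma_t^2$ and
$\zeta_t=\log Z_t^2$. Let $\bY_j=(Y_j,\ldots,Y_{j-p+1})$, and define
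$\btau_j$ and $\bzeta_j$ in the same way. Then $\bY_j=\btau_j+\bzeta_j$, and
$\btau_j$ has density $f$. From now on $k$ is the density of $\zeta_t$. As
$Z_t^2/2$ has the gamma distribution with shape parameter $\frac12$,
\begin{equation}\label{k}
k(x)=\frac1{\sqrt{2\pi}}\,e^{(x-e^x)/2},\qquad
\phi_k(s)=\frac{2^{is}}{\sqrt\pi}\,\Gamma(\tfrac12+is).
\end{equation}
Euler's formula $\Gamma(z)\Gamma(1-z)=\pi/\sin\pi z$ at $z=\frac12+is$ gives
the classical identity
\begin{equation}\label{cosh}
|\phi_k(s)|^2=\frac1{\cosh\pi s}.
\end{equation}
In particular $\phi_k$ has no zeros. The estimator of ESZ is
\begin{equation}\label{estimator}
f_{nh}(\bx)=\frac1{n-p+1}\sum_{j=p}^nK_h(\bx-\bY_j),\qquad n\geq p.
\end{equation}
In their notation $K_h(\bx)$ is $h^{-p}\mathbf{v}_h(\bx/h)$.

\section{Asymptotics}

The \emph{strong mixing coefficients} of a process $U$ are
\[
\alpha_m(U)=\sup|P(A\cap B)-P(A)P(B)|,\qquad m\geq1.
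\]
The supremum is over all $t$, all events $A$ determined by $(U_s)_{s\leq t}$
and all events $B$ determined by $(U_s)_{s\geq t+m}$. For stationary
processes, as considered by ESZ, one may fix $t=0$.

We need the following part of their assumptions on the kernel. The second
moment is understood as an absolutely convergent integral, as is made
explicit in Van Es, Spreij and Van Zanten (2003).

\medskip\noindent
{\bf Condition W.} The function $w$ is real and even, with
$\int(1+u^2)|w(u)|\,du<\infty$ and $\int w(u)\,du=1$. Its transform $\phi_w$
vanishes outside $[-1,1]$, and $\phi_w(1-u)=O(u^\alpha)$ as $u\downarrow0$,
for some $\alpha>0$.

\medskip\noindent
For the bias, the law of the observed vectors should be a convolution.

\medskip\noindent
{\bf Condition C.} For all $j$ we have $\phi_{\bY_j}=\phi_f\,\phi_\bk$.

\medskip\noindent
The first theorem does not refer to a model class. The three results below
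are proved in Section~\ref{proofs}.

\begin{thm}\label{main}
Let $w$ satisfy Condition W.

{\rm(i)} Suppose that $S=\sum_{m\geq1}\alpha_m(X)<\infty$. There is a
constant $c$, depending only on $w$, such that for all $n\geq p$, $h>0$ and
$\bx\in\RR^p$,
\begin{equation}\label{variance}
\var f_{nh}(\bx)\leq\frac{2p-1+8S}{n-p+1}\,\big(c^2h^{2\alpha}e^{\pi/h}\big)^p.
\end{equation}

{\rm(ii)} Suppose that Condition C holds and that $f$ is of class $C^2$ with
bounded second partial derivatives. Then, for every $\bx$, as $h\to0$,
\begin{equation}\label{bias}
\E f_{nh}(\bx)=f(\bx)+\tfrac12h^2\int\bu^\top\nabla^2f(\bx)\bu\,\bw(\bu)\,d\bu+o(h^2).
\end{equation}
\end{thm}

\begin{cor}\label{classes}
Let $w$ satisfy Condition W, and let $f$ be of class $C^2$ with bounded
second partial derivatives.

{\rm(a)} In the predictable class, if $\sum_m\alpha_m(X)<\infty$, then
(\ref{variance}) holds for every $p$. The expansion (\ref{bias}) holds for
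$p=1$, and more generally whenever $\sigma_t$ is $\FF_{t-p}$-measurable for
all $t$.

{\rm(b)} In the independent class, if $\sum_m\alpha_m(\sigma)<\infty$, then
$S\leq\sum_m\alpha_m(\sigma)$, and both (\ref{variance}) and (\ref{bias})
hold for every $p$.
\end{cor}

In part (a) one cannot replace $\FF_{t-p}$ by $\FF_{t-p+1}$.

\begin{thm}\label{counter}
Let $p\geq2$ and $\sigma_t=|Z_{t-p+1}|$. Then $\sigma$ is predictable,
$(\sigma,X)$ is strictly stationary, $\alpha_m(X)=0$ for $m\geq p$, and $f$
is positive, smooth and bounded, with bounded derivatives. Nevertheless, for
every $w$ satisfying Condition W,
\[
\lim_{h\to0}\E f_{nh}(\bx)=
\begin{cases}\infty&\text{if }x_1=x_p,\\ 0&\text{if }x_1\neq x_p.\end{cases}
\]
\end{thm}

\begin{rem}
We have $\alpha_m\leq\alpha_m^\beta$, $n-p+1\geq n/p$, and
$h^{2\alpha}\leq h^{2\alpha-\beta}$ for $h\leq1$. So Corollary~\ref{classes}
contains Theorem~4.2 of ESZ, the variance bound (\ref{old}) of their
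Theorem~4.1 for all $p$, and its bias expansion for $p=1$. The gain of a
factor $h^{\beta p}$ in (\ref{old}) is obtained in their Remark~4.7 under
uniform mixing, which is thus not needed.

Theorem~\ref{counter} disproves the remaining assertion. ESZ take it from
Masry (1991), where signal and noise are independent processes.
Predictability makes $\tau_t$ independent of $\zeta_t$, but it allows
$\tau_t$ to depend on $\zeta_{t-1}$. For $p\geq2$ the vectors $\btau_j$ and
$\bzeta_j$ can therefore be dependent.
\end{rem}

\begin{rem}\label{necessary}
If $X$ is stationary and $\E f_{nh}\to f$ uniformly as $h\to0$, then
Condition C must hold. Indeed, let $\chi$ be smooth with compact support, so
that $\phi_\chi$ is integrable. By (\ref{mean}) and Fourier inversion,
\[
\int\phi_\chi(\bx)\,\E f_{nh}(\bx)\,d\bx
=\int\chi(\bs)\,\phi_\bw(h\bs)\,\frac{\phi_{\bY_p}(\bs)}{\phi_\bk(\bs)}\,d\bs.
\]
The left side tends to $\int\phi_\chi f=\int\chi\phi_f$, and the right side
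to $\int\chi\phi_{\bY_p}/\phi_\bk$. As $\chi$ is arbitrary, the continuous
functions $\phi_f$ and $\phi_{\bY_p}/\phi_\bk$ agree. Conversely, under the
assumptions of Theorem~\ref{main}(ii) the bias is $O(h^2)$ uniformly in
$\bx$, by (\ref{taylor}) below.
\end{rem}

\begin{rem}
Condition C also fails in familiar models. In the predictable class, if
$\E\tau_1^2<\infty$, then
$\cov(Y_2,Y_1)=\cov(\tau_2,\tau_1)+\cov(\tau_2,\zeta_1)$. For $p\geq2$,
Condition C forces the last term to vanish. Now take a stationary GARCH(1,1)
model with $a_0,a_1>0$, $b_1\geq0$ and $a_1+b_1<1$, so that
\[
\tau_2=\log\big(a_0+(a_1e^{\zeta_1}+b_1)\sigma_1^2\big).
\]
Here $\E\tau_1^2<\infty$, because $\sigma_1^2\geq a_0$ and
$\E\sigma_1^2<\infty$. The variable $\zeta_1$ is independent of $\sigma_1$,
and for fixed $\sigma_1$ the right side is strictly increasing in $\zeta_1$.
Hence $\cov(\tau_2,\zeta_1)>0$. By Remark~\ref{necessary}, the bias does not
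tend to zero uniformly for any $p\geq2$.
\end{rem}

\section{Proofs}\label{proofs}

We begin with the uniform bound and the covariance inequality.

\begin{lem}\label{sup}
Under Condition W there is a constant $c$, depending only on $w$, such that
$|K_h(\bx)|\leq(c\,h^\alpha e^{\pi/(2h)})^p$ for all $\bx$ and all $h>0$.
\end{lem}

\begin{proof}[\bf Proof]
As $\phi_w$ is even and bounded, Condition W gives a constant $L$ with
$|\phi_w(s)|\leq L(1-|s|)^\alpha$ on $[-1,1]$. By (\ref{cosh}),
$1/|\phi_k(s)|\leq e^{\pi|s|/2}$. Substituting $u=1/h-s$, we get
\begin{align*}
\frac1{2\pi}\int\Big|\frac{\phi_w(hs)}{\phi_k(s)}\Big|\,ds
&\leq\frac L\pi\int_0^{1/h}(1-hs)^\alpha e^{\pi s/2}\,ds\\
&\leq h^\alpha e^{\pi/(2h)}\,\frac L\pi\int_0^\infty u^\alpha e^{-\pi u/2}\,du
=c\,h^\alpha e^{\pi/(2h)}.
\end{align*}
By (\ref{kernel}), $|K_h(\bx)|$ is at most the $p$-th power of the left side.
\end{proof}

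The next lemma is Ibragimov's (1962). We include the standard proof by the
covariance identity of Hoeffding (1940).

\begin{lem}\label{covariance}
Let $U$ and $V$ take values in $[-M,M]$. If $|P(A\cap B)-P(A)P(B)|\leq a$ for
all events $A$ determined by $U$ and $B$ determined by $V$, then
$|\cov(U,V)|\leq4M^2a$.
\end{lem}

\begin{proof}[\bf Proof]
Write $U+M=\int_{-M}^M1_{\{U>u\}}\,du$, and likewise for $V$. Then
\[
\cov(U,V)=\int_{-M}^M\int_{-M}^M\cov(1_{\{U>u\}},1_{\{V>v\}})\,du\,dv,
\]
and the integrand is at most $a$ in absolute value.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
(i) The variable $V_j=K_h(\bx-\bY_j)$ is a function of
$X_{j-p+1},\ldots,X_j$. By Lemma~\ref{sup} it is bounded by
$M=(c\,h^\alpha e^{\pi/(2h)})^p$. Hence $|\cov(V_i,V_j)|\leq M^2$ for all $i$
and $j$, and Lemma~\ref{covariance} gives
\[
|\cov(V_i,V_j)|\leq4M^2\alpha_{|i-j|-p+1}(X)\qquad\text{if }|i-j|\geq p.
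\]
Each of the $n-p+1$ rows of the covariance matrix of $(V_p,\ldots,V_n)$
therefore has sum at most $(2p-1+8S)M^2$. Adding the rows and dividing by
$(n-p+1)^2$ gives (\ref{variance}).

(ii) By Condition C we can apply (\ref{smooth}) with $\bxi=\btau_j$, so
$\E f_{nh}(\bx)=\int f(\bx-h\bu)\bw(\bu)\,d\bu$. Since $\bw$ is even and has
integral one, Taylor's formula yields
\begin{equation}\label{taylor}
\frac{\E f_{nh}(\bx)-f(\bx)}{h^2}
=\int\!\!\int_0^1(1-\theta)\,\bu^\top\nabla^2f(\bx-\theta h\bu)\bu\,\bw(\bu)\,d\theta\,d\bu.
\end{equation}
The integrand is dominated by a multiple of the integrable function
$|\bu|^2|\bw(\bu)|$. Letting $h\to0$ gives (\ref{bias}).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{classes}]
Condition C holds whenever $\btau_j$ and $\bzeta_j$ are independent. This is
so in the independent class. It is also so if each $\sigma_t$ is
$\FF_{t-p}$-measurable, since $\btau_j$ is then $\FF_{j-p}$-measurable while
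$\bzeta_j$ is a function of $Z_{j-p+1},\ldots,Z_j$.

It remains to check the well-known inequality
$\alpha_m(X)\leq\alpha_m(\sigma)$ for the independent class. Let $A$ and $B$
be as in the definition of $\alpha_m(X)$. For a fixed path of $Z$ they are
events in the past and the future of $\sigma$, so
\[
|P(A\cap B\mid Z)-P(A\mid Z)P(B\mid Z)|\leq\alpha_m(\sigma).
\]
Moreover $P(A\mid Z)$ and $P(B\mid Z)$ are independent, being functions of
$(Z_s)_{s\leq t}$ and $(Z_s)_{s\geq t+m}$ respectively. Now take expectations.
\end{proof}

The positive results are now proved, and we turn to the counterexample.

\begin{proof}[\bf Proof of Theorem~\ref{counter}]
Predictability, stationarity and the vanishing of $\alpha_m(X)$ for $m\geq p$
are immediate from $\sigma_t=|Z_{t-p+1}|$ and $X_t=|Z_{t-p+1}|Z_t$. The
variables $\tau_t=\zeta_{t-p+1}$ are independent, so $f=\bk$. By (\ref{k}),
each derivative of $k$ is $k$ times a polynomial in $e^x$. Thus $f$ has the
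stated properties.

The $r$-th component of $\bY_p$ is $\zeta_{2-r}+\zeta_{p+1-r}$. The variable
$\zeta_1$ occurs in both the first and the last component, and no other
$\zeta_t$ occurs twice. Hence
\[
\frac{\phi_{\bY_p}(\bs)}{\phi_\bk(\bs)}=\phi_k(s_1+s_p)\prod_{r=2}^{p-1}\phi_k(s_r),
\]
with an empty product if $p=2$. This is the characteristic function of
$\bxi=(\zeta_1,\ldots,\zeta_{p-1},\zeta_1)$. Put $d=x_p-x_1$. Then
(\ref{smooth}) gives
\[
\E f_{nh}(\bx)=I_h\prod_{r=2}^{p-1}\int k(x_r-hu)w(u)\,du,
\]
where
\[
I_h=\frac1h\int w(u)\,w(u+d/h)\,k(x_1-hu)\,du.
\]
By dominated convergence the product tends to $\prod_{r=2}^{p-1}k(x_r)>0$.
If $d=0$, then likewise $hI_h\to k(x_1)\int w(u)^2\,du>0$, so $I_h\to\infty$.
If $d\neq0$, the inequality $(d/h)^2\leq2u^2+2(u+d/h)^2$ shows that
\[
|I_h|\leq\frac{4h}{d^2}\,\|k\|_\infty\|w\|_\infty\int u^2|w(u)|\,du\to0.\qedhere
\]
\end{proof}

\section*{References}

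\begin{verse}

Butucea, C.\ and Comte, F.\ (2009), Adaptive estimation of linear functionals
in the convolution model and applications, {\em Bernoulli} {\bf 15}, 69--98.
arXiv:0902.1443.

Comte, F., Dedecker, J.\ and Taupin, M.L.\ (2008), Adaptive density estimation
for general ARCH models, {\em Econometric Theory} {\bf 24}, 1628--1662.
arXiv:math/0609745.

Deo, C.M.\ (1973), A note on empirical processes of strong-mixing sequences,
{\em Ann.\ Probab.} {\bf 1}, 870--875.

Van Es, B.\ and Spreij, P.\ (2011), Estimation of a multivariate stochastic
volatility density by kernel deconvolution, {\em J.\ Multivariate Anal.}
{\bf 102}, 683--697. arXiv:0910.4337.

Van Es, B., Spreij, P.\ and Van Zanten, H.\ (2003), Nonparametric volatility
density estimation, {\em Bernoulli} {\bf 9}, 451--465. arXiv:math/0107135.

Van Es, B., Spreij, P.\ and Van Zanten, H.\ (2005), Nonparametric volatility
density estimation for discrete time models, {\em J.\ Nonparametr.\ Stat.}
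{\bf 17}, 237--249. arXiv:math/0206142 (2002).

Hoeffding, W.\ (1940), Ma{\ss}stabinvariante Korrelationstheorie,
{\em Schr.\ Math.\ Inst.\ Univ.\ Berlin} {\bf 5}, 181--233.

Ibragimov, I.A.\ (1962), Some limit theorems for stationary processes,
{\em Theory Probab.\ Appl.} {\bf 7}, 349--382.

Masry, E.\ (1991), Multivariate probability density deconvolution for
stationary random processes, {\em IEEE Trans.\ Inform.\ Theory} {\bf 37},
1105--1115.

Stefanski, L.A.\ and Carroll, R.J.\ (1990), Deconvoluting kernel density
estimators, {\em Statistics} {\bf 21}, 169--184.

Zu, Y.\ (2015), A note on the asymptotic normality of the kernel deconvolution
density estimator with logarithmic chi-square noise, {\em Econometrics}
{\bf 3}, 561--576.

\end{verse}

\end{document}
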